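# On the Exact Minimax Mean Square Error of Estimates of Entire Regression Functions

Claude

*Autonomous unpublished manuscript*

The minimax mean square error for a regression function on $[0,1]$, observed at $n$ equidistant points with normal errors, is determined up to an additive term $o(1/n)$, at every interior point and in integrated form. The function is assumed either to satisfy $|g^{(k)}|\le M_k$, where $M_{k+1}/M_k$ has a finite limit, or to be entire with prescribed growth, of any order, on confocal ellipses. The risk is a series in Legendre polynomials and minimax risks for a bounded normal mean. The corresponding series for linear estimates shows that they, and hence all linear kernel estimates, lose a fixed multiple of $1/n$ for infinitely many $n$. For the derivative classes, a nonasymptotic version holds for arbitrary designs with enough distinct points.

## 1. INTRODUCTION

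The accuracy of a curve estimate at a point is commonly measured by its mean square error (MSE). With $k$ bounded derivatives the best rate is $n^{-2k/(2k+1)}$, and in a parametric model it is $n^{-1}$. This paper concerns functions so smooth that the MSE exceeds $n^{-1}$ by less than a logarithmic factor at interior points. We work in the model

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with fixed $t_i\in[0,1]$ and independent, identically distributed errors of mean $0$ and known variance $\sigma^2>0$.

For $t_i=i/n$, Müller [12] studied estimates with a compactly supported kernel whose order $k$ grows with $n$. His Theorem 2 expands their MSE at an interior point $t$. For a bandwidth $b\le\min(t,1-t)$, the variance term is $\sigma^2k/(\pi nb)$. When the derivative values entering the bias stay bounded, he obtains the rate $k/n$ with $(2k/e)^{2k}\asymp n$, that is, $\log n/(n\log\log n)$.

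To compare all estimates on a class $\mathcal F$, put

$$R_n(t)=\inf_{\hat g}\sup_{g\in\mathcal F}E(\hat g(t)-g(t))^2,\qquad I_n=\inf_{\hat g}\sup_{g\in\mathcal F}\int_0^1E(\hat g(t)-g(t))^2\,dt,$$

where the errors are normal. We write $R_n^L(t)$ and $I_n^L$ when $\hat g$ is required to be linear in the $Y_i$. These two quantities depend on the error law only through $\sigma$.

For entire functions on an interval, the order of the minimax risk was found by Ibragimov [8]. Zhu [15] obtained the order $\log n/(n\log\log n)$ of the integrated risk, under random design, when sufficiently many derivatives have a common bound, and left sharp constants open. Janz, Akhavan and Tsybakov [9] bound the effective dimension of entire reproducing kernels over arbitrary designs, also up to constants. Leading constants are known for other classes, defined by analyticity in a fixed strip or ellipse or by the decay of the Fourier transform [1, 7, 10]. A leading constant leaves an uncertainty of larger order than $1/n$. So does the general theory of linear functionals, which gives $R_n^L(t)\le1.25\,R_n(t)$ for convex symmetric classes [4].

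We determine the risk with an error $o(1/n)$. Let $\rho(\tau)$ be the minimax MSE for estimating $u\in[-\tau,\tau]$ from one $N(u,1)$ observation, and let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. The uniform version of Müller's assumption is $|g^{(k)}|\le M$ for all $k$. For this class, $t_i=i/n$ and $0<t<1$, we prove that

$$R_n(t)=\frac{\sigma^2}{n}\sum_{j=0}^\infty\rho(\tau_j)L_j(t)^2+o\Big(\frac1n\Big),\qquad \tau_j=\frac{M\sqrt n}{\sigma}\,\frac{j!}{(2j)!\sqrt{2j+1}}. \tag{2}$$

For $R_n^L(t)$ one replaces $\rho$ by $\rho_L(\tau)=\tau^2/(1+\tau^2)$. Theorem 2 gives such formulas for both families of classes named in the abstract, with a remainder bound that extends to the endpoints. It rests on a nonasymptotic result for general designs (Theorem 1). Two consequences are that the estimate of [12] misses the leading constant whenever $t\ne1/2$, and that no linear estimate attains (2) along all $n$.

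Several ideas come from earlier work. Sums of the risks $\rho(\tau_j)$ describe quadratic loss over hyperrectangles (Donoho, Liu and MacGibbon [5]), and we use product priors as they do. Our classes are not hyperrectangles. The reduction uses the Hahn–Banach argument of optimal recovery [11], and it leads to an extremal problem with a threshold at exponential type $\pi$. Polynomial fits with one partly shrunken coefficient also arise, for fixed $n$, as flat limits of Gaussian process regression [2].

Section 2 describes the two families through their orthogonal polynomial coefficients. The risks are computed in Section 3.

## 2. Orthogonal Polynomials and Two Classes of Functions

Let $\mu$ be the empirical measure of the design and $J$ the number of distinct design points. We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$ and $\|\cdot\|$ for the supremum norm on $[0,1]$. For $j<J$, let $p_j$ be the orthonormal polynomial of degree $j$ for $\mu$, with leading coefficient $\kappa_j>0$. Its zeros lie in $[0,1]$, and their mean is denoted by $\bar x_j$. The number $a_j=\kappa_{j-1}/\kappa_j=\int(x-\frac12)p_{j-1}p_j\,d\mu$ is at most $1/2$, so the three-term recurrence gives

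$$a_{j+1}|p_{j+1}|\le|p_j|+\tfrac12|p_{j-1}|\quad\text{on }[0,1]. \tag{3}$$

For $g\in C^1[0,1]$ put

$$\theta_j(g)=\int gp_j\,d\mu,\qquad g_t(x)=\frac{g(x)-g(t)}{x-t},\qquad e_k(g;t)=g(t)-\sum_{j\le k}\theta_j(g)p_j(t).$$

We begin with some consequences of classical identities.

LEMMA 1. (i) *If $k+1<J$, then*
$$e_k(g;t)=a_{k+1}\{p_{k+1}(t)\theta_k(g_t)-p_k(t)\theta_{k+1}(g_t)\}.$$

(ii) *If $j<J$ and $g\in C^{j+1}[0,1]$, then*
$$|\theta_j(g)|\le\frac{\|g^{(j)}\|}{j!\,\kappa_j},\qquad|\theta_j(g_t)|\le\frac{\|g^{(j+1)}\|}{(j+1)!\,\kappa_j},$$
*and for $j\ge1$,*
$$|j!\,\kappa_j\theta_j(g)-g^{(j)}(\bar x_j)|\le j^{-1/2}\|g^{(j+1)}\|.$$

(iii) *Let $V_j=p_j/(j!\,\kappa_j)$, so that $V_j^{(j)}=1$. For $1\le l\le j$ and $x\in[0,1]$,*
$$|V_j^{(j-l)}(x)|\le1/l!,\qquad|l!\,V_j^{(j-l)}(x)-(x-\bar x_j)^l|\le l^2/j.$$

*Proof.* (i) With $K(t,x)=\sum_{j\le k}p_j(t)p_j(x)$ we have $e_k(g;t)=\int K(t,x)(t-x)g_t(x)\,d\mu(x)$. Apply the Christoffel–Darboux formula.

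(ii) Subtract from $g$ its interpolation polynomial at the zeros $x_1,\dots,x_j$ of $p_j$. In terms of divided differences, this gives
$$\theta_j(g)=\kappa_j^{-1}\int g[x_1,\dots,x_j,x]\,p_j(x)^2\,d\mu(x).$$
For $g_t$ the node $t$ is added, and the first two bounds follow. By the Hermite–Genocchi formula, $j!\,g[x_1,\dots,x_j,x]=Eg^{(j)}(X)$, where $X$ is a convex combination of the nodes with weights uniform on the simplex. Here $|EX-\bar x_j|\le1/(j+1)$ and $\operatorname{var}X\le1/(4(j+2))$. Hence $E|X-\bar x_j|\le j^{-1/2}$.

(iii) The quantity $l!\,V_j^{(j-l)}(x)$ is the expected product of $l$ of the numbers $x-x_i\in[-1,1]$, drawn without replacement. Drawing with replacement gives $(x-\bar x_j)^l$, and a repetition then has probability at most $l^2/(2j)$. ∎

Fix $\lambda\in(0,1]$ and a nonincreasing sequence of positive numbers $q_j\to0$. A convex symmetric class $\mathcal F\subset C^1[0,1]$ is called *lacunary up to degree* $k<J$ if there are $B_0,\dots,B_k>0$ such that, for $j\le k$,

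(A) $|\theta_j(g)|\le B_j$ and $|\theta_j(g_t)|\le q_jB_j$ for all $g\in\mathcal F$ and $t\in[0,1]$;

(B) $\lambda B_jp_j\in\mathcal F$;

(C) $B_j\le q_{j-1}B_{j-1}$ if $j\ge1$.

The risk will be governed by the numbers

$$d_j=\sup\{\theta_j(g):g\in\mathcal F,\ \theta_0(g)=\dots=\theta_{j-1}(g)=0\}, \tag{4}$$

which satisfy $\lambda B_j\le d_j\le B_j$.

Our first family consists of the classes
$$\mathcal D(M)=\{g\in C^\infty[0,1]:\|g^{(k)}\|\le M_k\text{ for all }k\ge0\},\qquad M_k>0.$$
To evaluate $d_j$ for them we need a constant. A *chain* is a sequence $(f_m)_{m\in\mathbb Z}$ of real functions with $f_m'=f_{m+1}$ for all $m$ and $f_m(0)=0$ for $m<0$. Thus it consists of the derivatives and iterated integrals of $f_0$. Put $\gamma(0)=1$ and, for $A>0$,

$$\gamma(A)=\max\{f_0(0):(f_m)\text{ a chain},\ |f_m|\le A^m\text{ on }[-\tfrac12,\tfrac12]\text{ for all }m\in\mathbb Z\}. \tag{5}$$

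The maximum exists by the Arzelà–Ascoli theorem.

LEMMA 2. *We have $\gamma(A)=1$ if and only if $A\le\pi$. For $A>\pi$,*
$$e^{-A/\pi}\le\gamma(A)\le CAe^{-A/\pi}$$
*with an absolute constant $C$.*

*Proof.* After rescaling, the constraints read $|f_m|\le1$ on $[-a,a]$, where $a=A/2$. If $a\le\pi/2$, take $f_0=\cos u$. Then $f_{-1}=\sin u$, $f_{-2}=1-\cos u$, and $|f_{-m}|\le(\pi/2)^m/m!<1$ for $m\ge3$. So $\gamma(A)=1$.

Let $a>\pi/2$, and suppose that a chain satisfying the constraints has $f_0(0)=1$. We use a sign argument familiar from completely convex functions [14]. Averaging $f_m(u)$ with $(-1)^mf_m(-u)$, we may assume that $f_m$ is odd for odd $m$. On $[0,\pi/2]$ put $y_k=(-1)^kf_{2k+1}+\sin u$. Then
$$-y_k''=y_{k+1},\qquad y_k(0)=0,\qquad y_k(\pi/2)\ge0.$$
Thus $y_k\ge Gy_{k+1}$, where $G$ is the Green operator of $-d^2/du^2$ with zero boundary values. This operator is positive and has supremum norm $\pi^2/32<1$. Since $|y_k|\le2$, iteration gives $y_0\ge0$. Integrating $f_1\ge-\sin u$, we find $f_0\ge\cos u$, $f_{-1}\ge\sin u$ and $f_{-2}\ge1-\cos u$. At $\pi/2$ both $f_{-2}$ and its derivative are therefore at least $1$. This violates the constraint just to the right of $\pi/2$.

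For the lower bound, let $H$ be the outer function in the unit disc with $|H(e^{i\varphi})|=e^{-a|\cos\varphi|}$ and $H(0)=e^{-2a/\pi}$. Its Taylor coefficients are real. The Fourier coefficients $f_m(u)$ of $H(z)e^{u/z}$ on $|z|=1$ form a chain bounded by $1$ for $|u|\le a$, and $f_0(0)=H(0)$.

Conversely, given a chain satisfying the constraints, put $H(z)=\sum_{k\ge0}f_k(0)z^k$. Taylor's formula gives $H(z)e^{u/z}=\sum_mf_m(u)z^m$ for $0<|z|<1$. On $|z|=a/(a+1)$ this is bounded by
$$a+1+\sum_{m\ge1}\min(1,a^m/m!)(1+1/a)^m\le Ca,$$
as one sees by splitting the sum at $m=6(a+1)$. Taking $u=\pm a$ yields $|H(z)|\le Ca\,e^{-a|\cos\arg z|}$ on that circle. The upper bound follows from the subharmonicity of $\log|H|$. ∎

LEMMA 3. *Assume that $\bar A=\sup_kM_{k+1}/M_k<\infty$.*

(i) *For every design, $\mathcal D(M)$ is lacunary up to any degree $k<J$, with*
$$B_j=\frac{M_j}{j!\,\kappa_j},\qquad q_j=\frac{\bar A}{j+1},\qquad\lambda=\min_{l\ge0}\frac{l!}{\bar A^l}.$$
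*In particular, $d_j=B_j$ if $\bar A\le1$.*

(ii) *Let $M_{k+1}/M_k\to A$. Along any sequence of designs and degrees $N\to\infty$ with $J>2N$ and $\bar x_N\to1/2$, we have $d_N/B_N\to\gamma(A)$.*

*Proof.* (i) Condition (A) follows from Lemma 1(ii), and (C) from $a_j\le1/2$. By Lemma 1(iii), the derivative of order $j-l$ of $B_jp_j=M_jV_j$ is bounded by $M_j/l!\le M_{j-l}\bar A^l/l!$. This gives (B).

(ii) If $A=0$, the last bound improves to $M_{j-l}(M_j/M_{j-1})\bar A^{l-1}/l!$ for $l\ge1$. Then $B_Np_N\in\mathcal D(M)$ for large $N$, as required.

Let $A>0$. Since $(j+1)\bar x_{j+1}-j\bar x_j=\int xp_j^2\,d\mu\in[0,1]$, we have $\bar x_{N+m}\to1/2$ for each fixed $m\in\mathbb Z$.

Take functions $g_N$ admissible in (4) with $\theta_N(g_N)/B_N=d_N/B_N+o(1)$. Every subsequence has a further subsequence along which, for each $m\in\mathbb Z$, the functions $g_N^{(N+m)}(\frac12+u)/M_N$ converge uniformly to some $f_m(u)$. The limits satisfy $f_m'=f_{m+1}$ and $|f_m|\le A^m$. By the last part of Lemma 1(ii), $f_m(0)=0$ for $m<0$ and $f_0(0)=\lim d_N/B_N$. Hence $\limsup d_N/B_N\le\gamma(A)$.

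For the reverse inequality, fix $\eta>0$ and an extremal chain in (5). For $0<\zeta<1$, the chain $\zeta^mf_m(\zeta u)$ is bounded by $A^m$ if $m\ge0$, and by $\min\{(\zeta A)^m,1/|m|!\}$ if $m<0$. For $\zeta$ close to $1$ it is thus bounded by $(1+\eta/2)A^m$ for all $m$. Let $Q$ be the Taylor polynomial of degree $K$ of $f_0(\zeta u)$, and let $(Q_m)$ be its chain. The truncation changes the $m$th member by at most
$$\sum_{i>K,\ i\ge m}\frac{(\zeta A)^i\,2^{m-i}}{(i-m)!}\le\zeta^Ke^{A/2}A^m.$$
We can therefore fix $K$ so that $|Q_m|\le(1+\eta)A^m$ for all $m$. Put
$$h=M_N\sum_{i=0}^KQ^{(i)}(0)V_{N+i}.$$
Then $\theta_j(h)=0$ for $j<N$, and $\theta_N(h)=\gamma(A)B_N$. By Lemma 1(iii),
$$\|h^{(N-l)}\|\le C_QM_N/l!\le C_QM_{N-l}\bar A^l/l!\le M_{N-l}\qquad(l_0\le l\le N),$$
with $l_0$ independent of $N$. For the finitely many $m$ with $-l_0<m\le K$, the same lemma shows that $h^{(N+m)}(\frac12+u)/M_N\to Q_m(u)$ uniformly. Higher derivatives vanish. Hence $h/(1+2\eta)\in\mathcal D(M)$ for large $N$. ∎

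For the equidistant design, the $p_j$ of low degree are close to the $L_j$. The leading coefficient of $L_j$ is $\sqrt{2j+1}\binom{2j}j\sim\sqrt{2/\pi}\,4^j$.

LEMMA 4. *Let $t_i=i/n$ and $k_n=\lceil\log n\rceil$. Uniformly for $j\le k_n$,*
$$p_j=L_j+\sum_{i\le j}c_{ij}L_i,\qquad c_{ij}=O(k_n^4/n).$$

*Proof.* We have $\|L_j\|=\sqrt{2j+1}$ and $\|L_j'\|=j(j+1)\sqrt{2j+1}$. Comparing Riemann sums with integrals gives $\int L_iL_j\,d\mu=\delta_{ij}+O(k_n^3/n)$. The Gram matrix thus differs from the identity by $O(k_n^4/n)$ in operator norm. Consequently the projection of $L_j$ on $L_0,\dots,L_{j-1}$ in $L_2(\mu)$ has coefficients $O(k_n^4/n)$, and the residual has norm $1+O(k_n^4/n)$. ∎

We turn to the second family. Write $z=\frac12+\frac14(w+w^{-1})$ with $r(z)=|w|\ge1$. The level curves of $r$ are the ellipses with foci $0$ and $1$. Let $\Phi$ be positive, continuous and nondecreasing on $[1,\infty)$, and let it grow faster than every power. Let $\Psi$ be positive and continuous on $\mathbb C$, with $\Psi(z)/\Phi(r(z))\to1$ as $z\to\infty$. Define

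$$\mathcal E(\Psi)=\{g\text{ entire, real on }\mathbb R:|g|\le\Psi\text{ on }\mathbb C\},\qquad m_j=\min_{r\ge1}\Phi(r)r^{-j}. \tag{6}$$

There is no upper restriction on the growth of $\Phi$. The classical majorants $\Psi(z)=M\exp(c|z-\frac12|^\alpha)$ are included for $0<\alpha<2$. For them $\Phi(r)=M\exp(c(r/4)^\alpha)$, and $m_j=M4^{-j}(ec\alpha/j)^{j/\alpha}$ for large $j$.

LEMMA 5. *Let $t_i=i/n$. For large $n$, $\mathcal E(\Psi)$ is lacunary up to degree $k_n$ with $B_j=C_0m_j$, where $C_0$, $\lambda$ and $(q_j)$ do not depend on $n$. If $N\to\infty$ and $N\le k_n$, then $d_N/m_N\to\sqrt{\pi/2}$.*

*Proof.* For every $K\ge1$ we have $m_jK^j\le\Phi(2K)2^{-j}\to0$. Hence the minimizers $r_j$ in (6) tend to infinity, and $m_{j+1}/m_j\le1/r_j\to0$.

Expand $g\in\mathcal E(\Psi)$ in Chebyshev polynomials, $g(x)=\sum_lc_lT_l(2x-1)$. Cauchy's estimate on $|w|=r_l$ gives $|c_l|\le(2+o(1))m_l$, uniformly in $g$. Therefore $|\theta_j(g)|\le\sum_{l\ge j}|c_l|\le C_0m_j$. The leading coefficient of $T_N(2x-1)$ is $4^N/2$, so Lemma 4 gives

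$$|\theta_N(g)|\le\frac{4^N|c_N|}{2\kappa_N}+\sum_{l>N}|c_l|\le(\sqrt{\pi/2}+o(1))m_N. \tag{7}$$

If $r=r(z)\ge2$ and $t\in[0,1]$, then $|z-t|\ge(r+r^{-1}-2)/4\ge r/16$, and so $|g_t(z)|\le C\Phi(r)/r$. The same argument now gives $|\theta_j(g_t)|\le Cm_{j+1}$. Thus (A) and (C) hold with $q_j=C\sup_{l\ge j}m_{l+1}/m_l$, where $C\ge1$.

Put $u_i=4^{-i}\binom{2i}i$. By [13, Section 4.9],
$$L_j(z)=\sqrt{2j+1}\sum_{i=0}^ju_iu_{j-i}w^{j-2i}.$$
Using $u_i\le1$, $u_{j-i}\le2^iu_j$, $m_jr^j\le\Phi(r)$ and Lemma 4, we obtain for $r\ge K\ge2$
$$m_j|p_j(z)|\le\frac{\sqrt{2j+1}\,u_j+O(k_n^5/n)}{1-2K^{-2}}\,m_jr^j\le\frac{\sqrt{2j+1}\,u_j+O(k_n^5/n)}{1-2K^{-2}}\,\Phi(r).$$
For $r\le K$, the maximum principle gives $m_j|p_j(z)|\le Cm_jK^j$. This tends to $0$ as $j\to\infty$, while $\Psi$ is bounded away from $0$. The choice $K=2$ proves (B). Since $\sqrt{2j+1}\,u_j\to\sqrt{2/\pi}$, a large $K$ shows that $(1-\eta)\sqrt{\pi/2}\,m_Np_N\in\mathcal E(\Psi)$ for any fixed $\eta\in(0,1)$ and large $N$. Together with (7), this completes the proof. ∎

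## 3. Exact Asymptotics of the Mean Square Error

We use the following facts on the bounded normal mean; see [3, 5]. There is a prior on $[-\tau,\tau]$ with Bayes risk $\rho(\tau)$, and its posterior mean is minimax. For noise variance $v^2$ the minimax risk is $v^2\rho(\tau/v)$. Since the risk increases with both $\tau$ and $v$, the function $\rho(\tau)$ is nondecreasing and $\rho(\tau)/\tau^2$ is nonincreasing. Finally, for $\tau>0$,

$$\frac{\tau^2}{\pi^2+\tau^2}\le\rho(\tau)<\rho_L(\tau)=\frac{\tau^2}{1+\tau^2}. \tag{8}$$

The left inequality is the van Trees bound [6] for the prior density $\tau^{-1}\cos^2(\pi u/2\tau)$. The right one holds because truncation to $[-\tau,\tau]$ strictly improves the best linear rule.

Put $s=\sigma/\sqrt n$. Up to and including Theorem 1, we assume that $\mathcal F$ is lacunary up to degree $N+1$, where

$$B_{N-1}>s\,q_{N-1}^{-1/2},\qquad B_N\le s\,q_N^{-1/2},\qquad q:=q_{N-1}\le1/8. \tag{9}$$

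Constants in this part depend only on $\lambda$ and $(q_j)$. Set $\tau=d_N/s$ and
$$S(t)=\sum_{j<N}p_j(t)^2+\rho(\tau)p_N(t)^2,\qquad T(t)^2=\sum_{m=1}^N2^{-m}p_{N-m}(t)^2+\rho(\tau)p_N(t)^2,$$
with $T\ge0$. Let $S^L$ be $S$ with $\rho_L$ in place of $\rho$. We often omit the argument $t$.

With $\omega=\min(1,\tau)$, (8) gives $\omega|p_N|\le CT$. Only finitely many $q_j$ exceed $1/4$, so (C) gives

$$B_{N-m}\ge c\,4^mB_{N-1},\qquad1\le m\le N. \tag{10}$$

From (C), (9) and $\lambda B_N\le d_N\le B_N$ we get

$$\frac{d_N}{B_{N-1}}\le\min(q,\tau q^{1/2})\le q^{1/2}\omega,\qquad\frac{q_NB_N}s\le\min\Big(q^{1/2},\frac{q\tau}\lambda\Big)\le Cq^{1/2}\omega. \tag{11}$$

Lemma 1(i), (3), (A) and (C) then show that, for $g\in\mathcal F$,

$$|e_N(g;t)|\le2q_NB_N(|p_N(t)|+|p_{N-1}(t)|)\le Csq^{1/2}T(t). \tag{12}$$

We now construct the estimate. Give the span of $\mathcal F$ the Minkowski seminorm of $\mathcal F$. On the common kernel of $\theta_0,\dots,\theta_{N-1}$, the functional $\theta_N$ has norm $d_N$. Extend it from this kernel with the same norm, by the Hahn–Banach theorem. The extension differs from $\theta_N$ by a linear combination of $\theta_0,\dots,\theta_{N-1}$. Hence there are numbers $\beta_j$ such that

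$$\Big|\theta_N(g)-\sum_{j<N}\beta_j\theta_j(g)\Big|\le d_N\qquad(g\in\mathcal F). \tag{13}$$

Inserting $g=\lambda B_jp_j$ and using (10) and (11), we find

$$|\beta_{N-m}|\le Cq^{1/2}\omega\,4^{-m}. \tag{14}$$

Let $Z_j=n^{-1}\sum_ip_j(t_i)Y_i$, $\ell=\sum_{j<N}\beta_jZ_j$ and $v^2=1+\sum_{j<N}\beta_j^2$. Let $\delta$ be the minimax rule for a normal mean in $[-\tau,\tau]$ with noise variance $v^2$. Define

$$\hat g(t)=\sum_{j<N}Z_jp_j(t)+\Big\{\ell+s\,\delta\Big(\frac{Z_N-\ell}s\Big)\Big\}p_N(t). \tag{15}$$

The linear estimate $\hat g^L$ is defined in the same way with $\delta(x)=\tau^2x/(v^2+\tau^2)$. If $d_N=B_N$, one may take all $\beta_j=0$. Then $\hat g^L$ is the kernel estimate with the polynomial kernel $\sum_{j<N}p_j(t)p_j(x)+\rho_L(\tau)p_N(t)p_N(x)$ on $[0,1]$.

LEMMA 6. *For $g\in\mathcal F$, $t\in[0,1]$ and normal errors,*
$$E(\hat g(t)-g(t))^2\le s^2\{S(t)+Cq^{1/2}T(t)^2\}.$$
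*The same holds for $\hat g^L$ and $S^L$ under any error law in* (1).

*Proof.* The variables $\xi_j=(Z_j-\theta_j(g))/s$ are independent and standard normal. Put
$$u=\frac{\theta_N(g)-\sum_{j<N}\beta_j\theta_j(g)}s,\qquad W=\xi_N-\sum_{j<N}\beta_j\xi_j,\qquad U=\sum_{j<N}(p_j+\beta_jp_N)\xi_j,$$
and $X=\delta(u+W)-u$. Then

$$(\hat g(t)-g(t))/s=U+p_NX-e_N(g;t)/s. \tag{16}$$

By (13), $|u|\le\tau$. Since $\operatorname{var}W=v^2$,
$$EX^2\le v^2\rho(\tau/v)\le(1+Cq)\rho(\tau).$$
From (14), $|p_{N-m}|\le2^{m/2}T$ and $\omega|p_N|\le CT$, we obtain
$$EU^2\le\sum_{j<N}p_j^2+Cq^{1/2}T^2,\qquad|EUW|=\Big|\sum_{j<N}\beta_j(p_j+\beta_jp_N)\Big|\le Cq^{1/2}T.$$
The variable $U-v^{-2}(EUW)W$ is centred and independent of $W$. Therefore
$$|p_NEUX|=v^{-2}|p_N|\,|EUW|\,|EWX|\le|p_N|\,|EUW|\,(EX^2)^{1/2}\le Cq^{1/2}T^2.$$
Finally, $EU=0$ and $|p_NEX|\le CT$. By (12), the terms involving $e_N$ in the expected square of (16) are thus $O(q^{1/2}T^2)$. This proves the first assertion. For linear $\delta$ the computation involves only first and second moments, and $\rho_L\le\pi^2\rho$ by (8). ∎

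LEMMA 7. *For normal errors there is a prior on $\mathcal F$, not depending on $t$, under which every estimate of $g(t)$ has average MSE at least*
$$s^2\{S(t)-Cq^{1/3}T(t)^2\}.$$
*There is a second such prior for which the bound holds with $S^L$ for every linear estimate.*

*Proof.* Let $\eta=q^{1/3}\le1/2$. Choose $h\in\mathcal F$ with $\theta_j(h)=0$ for $j<N$ and $d=\theta_N(h)\ge(1-\eta)d_N$. By the first inequality in (12),
$$|h-dp_N|\le Cqd\,(|p_N|+|p_{N-1}|)\quad\text{on }[0,1].$$
Thus $d\le\|h\|_\mu\le(1+Cq)d$, and $\phi=h/\|h\|_\mu$ satisfies

$$\phi^2\ge p_N^2-Cq(p_N^2+p_{N-1}^2)\quad\text{on }[0,1]. \tag{17}$$

By (B), convexity and symmetry, $\mathcal F$ contains $s(\sum_{j<N}u_jp_j+u_N\phi)$ whenever all $|u_j|\le\tau_j'$, where
$$\tau'_{N-m}=\eta2^{-m}\lambda B_{N-m}/s\quad(1\le m\le N),\qquad\tau_N'=(1-\eta)^2\tau.$$
The functions $p_0,\dots,p_{N-1},\phi$ are orthonormal in $L_2(\mu)$. In this submodel the data therefore reduce, by sufficiency, to independent $N(u_j,1)$ variables.

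Give the $u_j$ independent least favourable priors. They remain independent given the data, so the Bayes risk for $g(t)$ equals

$$s^2\Big\{\sum_{j<N}\rho(\tau_j')p_j(t)^2+\rho(\tau_N')\phi(t)^2\Big\}. \tag{18}$$

By (8)–(10),
$$1-\rho(\tau'_{N-m})\le C4^{-m}q/\eta^2=C4^{-m}\eta.$$
Also $\rho(\tau_N')\ge(1-\eta)^4\rho(\tau)$. With (17), this proves the first assertion.

For the second, let $u_j=\pm\tau_j'$ with independent fair signs. The average MSE of a linear estimate does not change if these priors are replaced by centred normal laws with the same variances. It is therefore at least the Bayes risk for those laws, which is (18) with $\rho_L$. The remaining steps apply to $\rho_L$ without change. ∎

Lemmas 6 and 7 together give the result for general designs.

THEOREM 1. *Let $\mathcal F$ be lacunary up to degree $N+1$ for the design $t_1,\dots,t_n$, and let* (9) *hold. Then, for all $t\in[0,1]$,*
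$$\Big|\frac n{\sigma^2}R_n(t)-\sum_{j<N}p_j(t)^2-\rho\Big(\frac{\sqrt n\,d_N}\sigma\Big)p_N(t)^2\Big|\le Cq_{N-1}^{1/3}\,T(t)^2,$$
*where $C$ depends only on $\lambda$ and $(q_j)$. The same holds for $R_n^L(t)$ with $\rho_L$ in place of $\rho$.*

For a common bound on the derivatives, all quantities are explicit.

COROLLARY 1. *Let $\mathcal F=\mathcal D(M)$ with $M_k\equiv M$. For a given design, let $N$ be the first degree for which $\tau=M\sqrt n/(\sigma N!\,\kappa_N)$ is at most $\sqrt{N+1}$. Suppose that $N$ exists and $8\le N\le J-2$. Then, for all $t\in[0,1]$,*
$$R_n(t)=\frac{\sigma^2}n\Big\{\sum_{j<N}p_j(t)^2+\rho(\tau)p_N(t)^2\Big\}\big(1+O(N^{-1/3})\big),$$
*with an absolute constant. This remains true if the bound $M$ is imposed only on derivatives up to some order $k\ge N+2$.*

*Proof.* Apply Lemma 3(i) with $\bar A=1$, and note that $T^2\le S$. Condition (A) for $j\le N+1$ uses derivatives up to order $N+2$ only. ∎

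The point $t$ may lie in a gap of the design or outside its convex hull. For the equidistant design we obtain the main result.

THEOREM 2. *Let $t_i=i/n$, and assume one of the following:*

(i) *$\mathcal F=\mathcal D(M)$ with $M_{k+1}/M_k\to A\in[0,\infty)$, and $D_j=\gamma(A)M_j\,j!/((2j)!\sqrt{2j+1})$;*

(ii) *$\mathcal F=\mathcal E(\Psi)$ as in* (6), *and $D_j=\sqrt{\pi/2}\,m_j$.*

*Put $\tau_j=\sqrt nD_j/\sigma$, $N_n=\#\{j:\tau_j>1\}$ and $w_n(t)=\min\{N_n,(t(1-t))^{-1/2}\}$. Then, as $n\to\infty$, uniformly in $t\in[0,1]$,*

$$R_n(t)=\frac{\sigma^2}n\Big\{\sum_{j\ge0}\rho(\tau_j)L_j(t)^2+o(w_n(t))\Big\},\qquad I_n=\frac{\sigma^2}n\Big\{\sum_{j\ge0}\rho(\tau_j)+o(1)\Big\}. \tag{19}$$

*The same formulas with $\rho_L$ hold for $R_n^L(t)$ and $I_n^L$. The maximal risks of the estimate* (15) *also satisfy* (19) *for every fixed error law in* (1) *with $E\varepsilon_1^4<\infty$.*

*Proof.* By Lemmas 3–5, $\mathcal F$ is lacunary up to degree $k_n$, with constants independent of $n$, and $B_j\asymp D_j$ uniformly for $j\le k_n$. Enlarging the $q_j$, we may assume that $q_j\ge1/(j+1)$. In both cases $D_{j+1}\le q_jD_j$ for all $j$.

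Let $N$ be the first degree with $B_N\le sq_N^{-1/2}$. The $D_j$ are positive and decrease faster than any geometric sequence, so $N\to\infty$ and $N=o(\log n)$. Thus (9) holds for large $n$. By symmetry, $\bar x_N=(n+1)/(2n)$. Lemmas 3–5 now give $d_N/D_N\to1$. The monotonicity properties of $\rho$ then imply $\rho(d_N/s)-\rho(\tau_N)\to0$.

From (9) and (10),

$$\tau_{N-m}\ge c\,4^mq^{-1/2}\quad(1\le m\le N),\qquad\tau_{N+m}\le Cq^{m-1/2}\quad(m\ge1). \tag{20}$$

In particular, $N_n\in\{N,N+1\}$ for large $n$. Bernstein's inequality [13, Theorem 7.3.3] and $\|L_j\|^2=2j+1$ give
$$L_j(t)^2\le\min\{2j+1,\ C(t(1-t))^{-1/2}\}.$$
By Lemma 4, replacing $p_j$ by $L_j$ changes $S$ and $T^2$ by $o(1)$, uniformly in $t$. Hence $T^2=O(w_n)$. Moreover, (8) and (20) show that
$$\sum_{j<N}(1-\rho(\tau_j))L_j^2+\sum_{j>N}\rho(\tau_j)L_j^2\le Cw_n\sum_{m\ge1}\{16^{-m}q+(m+1)q^{2m-1}\}=O(qw_n).$$
The first formula in (19) follows from Theorem 1. Neither the coefficients in (15) nor the prior in Lemma 7 depend on $t$, and $\int_0^1w_n\le\pi$. Integrating the bounds of Lemmas 6 and 7 therefore gives the second formula. The linear case is identical.

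It remains to treat nonnormal errors, for which we use Lindeberg's replacement argument. In (16), $U$ and $W$ are linear forms in the $\varepsilon_i$ with coefficients $O(k_n^Cn^{-1/2})$. The rule $\delta$ is a posterior mean on $[-\tau,\tau]$, where $\tau\le\sqrt{N+1}$. Its $i$th derivative is $v^{-2i}$ times the posterior cumulant of order $i+1$, and so is $O(\tau^{i+1})$. As a function of $(U,W)$, the square of (16) thus has third partial derivatives $O(k_n^C(1+|U|))$.

Replace the $\varepsilon_i$ one at a time by normal errors of variance $\sigma^2$. The Taylor terms up to second order have equal expectations. Since the fourth moment is finite, each remainder has expectation $O(k_n^Cn^{-3/2})$. The expected square of (16) therefore changes by $O(k_n^Cn^{-1/2})=o(1)$, uniformly in $g$ and $t$. ∎

Formula (2) is the case $M_k\equiv M$, since $\gamma(1)=1$ by Lemma 2. We next extract the leading term.

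COROLLARY 2. *Let $t_i=i/n$ and $\mathcal F=\mathcal D(M)$ with $M_k=MA^k$, $A>0$. Define $\nu_n>eA/4$ by $(4\nu_n/(eA))^{2\nu_n}=n$. Then, for fixed $t\in(0,1)$,*
$$\frac{nR_n(t)}{\sigma^2}=\frac{\nu_n}{\pi\sqrt{t(1-t)}}+O(1),\qquad\frac{nR_n(0)}{\sigma^2}=\nu_n^2+O(\nu_n),\qquad\frac{nI_n}{\sigma^2}=\nu_n+O(1).$$

*Proof.* Stirling's formula gives $\log D_j=-j\log(4j/(eA))+O(\log j)$, so $N=\nu_n+O(1)$. Write $L_j(t)=\sqrt{2j+1}\,P_j(x)$ with $x=2t-1=\cos\varphi$. The Christoffel–Darboux formula and the differentiation formulas for $P_j$ give
$$\sum_{j<N}L_j(t)^2=N^2\,\frac{P_{N-1}^2-2xP_{N-1}P_N+P_N^2}{1-x^2}.$$
Insert Laplace's formula [13, Theorem 8.21.2],
$$P_j(\cos\varphi)=\Big(\frac2{\pi j\sin\varphi}\Big)^{1/2}\cos\big((j+\tfrac12)\varphi-\tfrac\pi4\big)+O(j^{-3/2}).$$
This yields

$$\sum_{j<N}L_j(t)^2=\frac N{\pi\sqrt{t(1-t)}}+O(1). \tag{21}$$

At $t=0$ the sum equals $N^2$. Now use (19) and (20). ∎

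Take $A=1$. The kernel order $k$ chosen in [12] satisfies $k/\nu_n\to1$, and the variance of that estimate is asymptotic to $\sigma^2k/(\pi nb)$ with $b\le\min(t,1-t)$. Its MSE therefore exceeds the minimax value, asymptotically, by at least the factor
$$\{\max(t,1-t)/\min(t,1-t)\}^{1/2},$$
which equals $3$ at $t=0.1$. The linear estimate $\hat g^L$ removes this loss. A smaller loss remains for every linear estimate.

COROLLARY 3. *Under the assumptions of Theorem 2, let $\Delta=\max_{x>0}\{\rho_L(x)-\rho(x)\}$. Then $\Delta>0$ and*
$$\liminf_{n\to\infty}\frac{n(I_n^L-I_n)}{\sigma^2}=0,\qquad\limsup_{n\to\infty}\frac{n(I_n^L-I_n)}{\sigma^2}=\Delta.$$
*For fixed $t\in(0,1)$,*
$$\limsup_{n\to\infty}\frac{n(R_n^L(t)-R_n(t))}{\sigma^2}=\Delta\limsup_{j\to\infty}L_j(t)^2\ge\frac\Delta{\pi\sqrt{t(1-t)}}.$$

*Proof.* The function $\rho_L-\rho$ is continuous. By (8) it is positive and tends to $0$ at $0$ and at $\infty$. By (19) and (20), the two normalized differences equal
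$$(\rho_L-\rho)(\tau_N)+o(1)\qquad\text{and}\qquad(\rho_L-\rho)(\tau_N)L_N(t)^2+o(1).$$
Given $x>0$, take $n=\lceil(x\sigma/D_j)^2\rceil$ and let $j\to\infty$. Then $\tau_j\to x$, and (20) forces $N=j$ eventually. This gives all the stated limits. The last inequality follows from (21). ∎

Two questions remain open here. Our argument does not cover $\mathcal D(M)$ with unbounded ratios $M_{k+1}/M_k$, which includes the analytic and Gevrey classes, and we do not know the term of order $1/n$ for them. Also, the estimate (15) uses $\sigma$ and the class. It would be useful to know how closely (19) can be approached when the degree $N$ and the bound $d_N$ are chosen from the data.
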